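# Online Energy Budgeting against the Offline Optimum: A Conservation Law for Regret across Timescales

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data center under an energy cap would like to pay no more than a clairvoyant operator under the same cap. For a prescribed budgeting period and an arbitrary workload this is impossible. We show that any one workload is hard at only a few period lengths. Suppose that the per-slot dual costs are strongly concave and smooth, with known parameters and condition number $\kappa$, and that overshoot is priced. We develop an online algorithm, sBud, whose per-slot regret against the offline optimum, averaged over starting times and summed over *all* octaves of period length, is at most $30(5+\log_2\kappa)\Gamma$ on every trace. Here $\Gamma$ is the per-slot saving of clairvoyant energy budgeting over slot-by-slot power budgeting. The bound holds for any number of budgets, and a single cap is never exceeded under a slack condition. The factor $\log\kappa$ is necessary, and every summable regret profile can be forced up to scaling. For quadratic costs in continuous time, with the budget spent exactly and no memory of earlier periods, the best constant per unit of log-period is $\frac12+\frac74\zeta(3)$. For arbitrary bounded costs with a fixed slack, including discrete speeds, and periods on a dyadic calendar, the worst-case number of period lengths with regret above $\varepsilon$ is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.**

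## I. Introduction

Power budgeting limits what a data center draws in each time slot. Energy budgeting limits only the total over a long period, so energy can be moved to the slots that need it most. Realizing this gain seems to require knowledge of the future. Islam, Ren and Quan [1] asked whether an online algorithm can realize it in an essentially arbitrary environment.

Their algorithm, eBud, restarts every $T$ slots and is compared with an oracle that knows those $T$ slots. However, their bound on the per-slot violation of the cap is at least $\sqrt{C(T)/T}$, with $C(T)$ linear in $T$, so it does not vanish. The obstacle is real. An adversary who knows the period can wait until its midpoint and then make energy either valuable or worthless [3], [4]. Later work therefore weakens the benchmark [5]–[8], restricts the input [3], [9], [10], or settles for a competitive ratio [3], [4].

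In this paper, we keep the offline optimum as the benchmark and allow an arbitrary trace. We ask at how many period lengths one trace can be hard. Our starting point is that a fluctuation which surprises the operator at one timescale also lets the oracle save by pooling budgets at that timescale. Added over all timescales, these savings equal $\Gamma$, the value of energy budgeting over power budgeting. We prove the following.

- **Conservation (Theorem 1).** Under a curvature assumption, per-slot regret averaged over starting times sums over all octaves to $O(\Gamma\log 2\kappa)$. The constant depends on neither the length of the trace nor the number of budgets.
- **Tightness (Theorem 2).** In the same model, the logarithm is necessary and summability is the only restriction on how regret can decay. Some stationary workload forces total regret $\Omega(K/\log^{1.01}K)$ over $K$ slots, and none forces $\Omega(K/\log K)$.
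- **Discrete speeds (Theorem 3).** With bounded costs and a per-slot slack, a hard cap can be met with average regret at most $\varepsilon$ at all but $O(\varepsilon^{-1}\log(1/\varepsilon))$ dyadic period lengths. For calendar periods this is tight, already in the model of [1].
- **The exact constant (Theorem 4).** In a continuous-time quadratic model, conservation is an identity, and we find the optimal constant and a policy attaining it.

Sections II and III give the model and the problem. Section IV develops sBud, and Section V treats tightness and discrete speeds. Sections VI and VII discuss related work and open questions. All proofs are in the appendices.

## II. Model

### A. Data Center

At the beginning of slot $t$, the operator sees a set of available decisions. Each decision has a cost $g$ and an *excess* $y\in\mathbb R^m$, which is its consumption minus the per-slot allowance of each of $m$ budgets. In [1], $m=1$, a decision consists of server speeds and CPU shares of virtual machines (VMs), and $g$ combines electricity and delay costs.

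For a price vector $\lambda$, let
$$D_t(\lambda)=\min\{g+\lambda\cdot y\},$$
where the minimum is over the decisions of slot $t$ and is assumed to be attained. We fix a minimizer, call it the *response* to $\lambda$, and denote its excess by $y_t(\lambda)$. For an interval $J$ of slots, put $D_J=\sum_{t\in J}D_t$ and $y_J=\sum_{t\in J}y_t$.

### B. Workload

The workload and the electricity price determine the decision sets. An *input* is any stationary random sequence of decision sets, with $\mathbb E|D_t(\lambda)|$ and $\mathbb E\|y_t(\lambda)\|^2$ finite. We assume no independence, mixing or ergodicity.

This covers **every deterministic finite trace**: repeat it cyclically and start at a uniformly random slot. Expectations are then averages over the starting time. The same input is used for all period lengths.

## III. Problem Formulation

### A. Objective and Constraint

Let $\Omega\subseteq\mathbb R^m$ be a nonempty closed convex set of prices. A total excess $Q$ at the end of a period is charged $h(Q)=\sup_{\lambda\in\Omega}\lambda\cdot Q$. Thus $\Omega=[0,\Lambda]$ means that offsets cost $\Lambda$ per unit, and $\Omega=\mathbb R_+^m$ means hard caps.

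### B. Offline Problem Formulation

For a period $I$, the benchmark is
$$\textbf{P1}:\qquad \mathrm{OPT}(I)=\min\ \sum_{t\in I}g_t+h\Big(\sum_{t\in I}y_t\Big).$$
The regret $\mathrm{Reg}(I)$ of an online algorithm is its value of this objective minus $\mathrm{OPT}(I)$. For periods of $K$ slots, define
$$G(K)=\frac{\mathbb E\,\mathrm{OPT}(I)}K,\qquad r(K)=\frac{\mathbb E\,\mathrm{Reg}(I)}K,\qquad R_k=\max_{2^{k-1}<K\le 2^k}r(K).$$
So $R_k$ is the worst per-slot regret in the $k$-th *octave*.

Since $h$ is subadditive, so is $\mathrm{OPT}$. Hence $G(2^k)$ is nonincreasing, and its limit is $G(\infty)=\inf_KG(K)$. The *value of energy budgeting* is
$$\Gamma=G(1)-G(\infty).$$

Except in Section V-B, we use the following assumption.

*Curvature assumption:* There are known constants $0<\alpha\le\beta$ such that, for all $t$ and all $\lambda,\mu\in\Omega$,
$$\frac\alpha2\|\mu-\lambda\|^2\le D_t(\lambda)+y_t(\lambda)\cdot(\mu-\lambda)-D_t(\mu)\le\frac\beta2\|\mu-\lambda\|^2. \tag{1}$$
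We write $\kappa=\beta/\alpha$.

For example, take the model of [1] with continuous speeds and computing power quadratic in speed. Average power is then affine in the service rate of VM $j$, with some load-dependent coefficient $e_j$. With arrival rates $\rho_j$, delay weight $b$ and electricity price $w$, the response serves VM $j$ at rate $\rho_j+\sqrt{b\rho_j/(e_j(w+\lambda))}$. Therefore
$$-y_t'(\lambda)=\frac{\sum_j\sqrt{be_j\rho_j}}{2(w+\lambda)^{3/2}}.$$
So (1) holds on $[0,\Lambda]$ if loads and electricity prices stay between positive bounds and the speed, utilization and peak-power limits do not bind. Within those bounds, loads and prices may vary arbitrarily.

Under (1), $D_J$ has a unique maximizer $\lambda_J\in\Omega$, the *optimal price* of $J$. It satisfies $y_J(\lambda_J)\cdot(\mu-\lambda_J)\le0$ on $\Omega$, so $h(y_J(\lambda_J))=\lambda_J\cdot y_J(\lambda_J)$. The responses to $\lambda_J$ therefore attain the weak-duality bound. With (1), this gives, for all $\mu\in\Omega$,
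$$\mathrm{OPT}(J)=D_J(\lambda_J)\ge D_J(\mu)+\frac{\alpha|J|}2\|\mu-\lambda_J\|^2. \tag{2}$$

## IV. Online Energy Budgeting

### A. sBud

The algorithm sBud (scale-free Budgeting) starts afresh in each period. Let $f$ be the largest integer with $2^{f+1}-1\le K$. The period is cut into *stages* $S_0,\dots,S_{f-1}$ of lengths $1,2,\dots,2^{f-1}$, followed by a final stage $S_f$ with $2^f\le|S_f|<3\cdot2^f$. Stages are cut further into *frames*, whose boundaries depend only on $K$ and $\kappa$.

**Algorithm 1** sBud

```
1: Q ← 0
2: for i = 0, ..., f do
3:    c ← optimal price of S_{i-1}  (of the first slot, if i = 0)
4:    while S_i has slots left do
5:       τ ← |S_i| if i < f, else the number of slots left
6:       J ← next frame; |J| is the largest power of two ≤ max{1, τ/(2κ)}
7:       V ← ατ/2;   V' ← V if i < f, else V − α|J|/2
8:       if τ ≥ 2κ then λ ← projection of c + Q/V onto Ω
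9:       else (J = {t}) λ ← argmax_{μ∈Ω} D_t(μ) + μ·Q − (V'/2)‖μ − c‖²
10:      play the response to λ in each slot of J;   Q ← Q + y_J(λ)
```

**Working principle of sBud.** As in eBud, the deficit $Q$ raises the price of energy, and $V$ sets how much deficit is tolerated. In sBud the deficit corrects a learned price $c$. The parameter $V$ first at least doubles from stage to stage, which pays for changing $c$. It then decreases to zero, which clears the deficit. No trial-and-error tuning of $V$ is needed.

### B. Performance Analysis

Let
$$\Delta(I)=\sum_{\text{frames }J}\mathrm{OPT}(J)-\mathrm{OPT}(I).$$
This is what a clairvoyant operator would lose by splitting the budget pro rata among the frames.

**Theorem 1.** *Under the curvature assumption, sBud has the following properties.*

a. *On every trace and in every period, $\mathrm{Reg}(I)\le15\,\Delta(I)$.*

b. *For every input,*
$$\sum_{k=1}^\infty R_k\le30\,(5+\log_2\kappa)\,\Gamma. \tag{3}$$

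c. *If $\Omega=[0,\Lambda]$ and $y_t(\Lambda/2)\le0$ for all $t$, then sBud meets the cap in every period, and $\mathrm{OPT}(I)$ is the offline optimum under the hard cap.*

The proof is in Appendix A. By (3), at most $30(5+\log_2\kappa)/\varepsilon$ octaves contain any $K$ with $r(K)>\varepsilon\Gamma$. Also, $\sum_K\mathbb E\,\mathrm{Reg}/K^2$ converges for every input. The condition in part c says that the price $\Lambda/2$ always brings consumption within the allowance.

The same algorithm does much better on more regular inputs.

**Corollary 1.** *Assume (1). Let $\lambda^\circ$ maximize $\mathbb ED_t$ on $\Omega$, and let $\sigma^2(\ell)=\mathbb E\|y_J(\lambda^\circ)-\mathbb Ey_J(\lambda^\circ)\|^2$ for $|J|=\ell$. Then sBud satisfies*
$$\mathbb E\,\mathrm{Reg}(I)\le\frac{90\kappa}\alpha\sum_{j:\,2^j\le K}\frac{\sigma^2(2^j)}{2^j}.$$

Thus the expected regret is $O(\log K)$ when the autocovariances of $y_t(\lambda^\circ)$ are absolutely summable. It is $O(K^{2H-1})$ for long-range dependent traffic with $\sigma^2(\ell)=O(\ell^{2H})$ and $H>1/2$. For a bounded trace of period $T$ it is $O(T)$, independently of $K$.

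## V. Tightness and Discrete Speeds

### A. Lower Bounds

**Theorem 2.** *The following hold for inputs satisfying (1) and the condition of Theorem 1c. They apply to every randomized online algorithm, even one that knows the law of the input and its entire past.*

a. *For every $\kappa\ge2$, some input with $\Gamma>0$ forces $\sum_kR_k\ge\lfloor\log_2\kappa\rfloor\,\Gamma/18$.*

b. *Let $v_k\ge0$ and $\sum_{k\ge1}v_k\le1$. Some input with $\kappa=1$ and $\Gamma\le\frac14\sum_kv_k$ forces $r(K)\ge v_k/700$ for all $k\ge1$ and all $2^{k-1}<K\le2^k$.*

The proof is in Appendix B. So the best factor in (3) is $\Theta(\log2\kappa)$. Moreover, a positive multiple of a profile $(v_k)$ can be forced **if and only if** $\sum_kv_k<\infty$. Taking a single $v_k=1$ recovers the familiar impossibility for a prescribed period length.

### B. Discrete Speeds

We now drop curvature and impose one hard cap.

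*Boundedness assumption:* All decisions have $0\le g\le1$ and $|y|\le1$.

*Slack assumption:* For a known $\xi>0$, every slot has a decision with $y\le-\xi$.

These allow discrete speeds and binding peak-power limits. We also let the adversary know the calendar. A possibly random trace of $2^n$ slots is cut into consecutive periods of length $2^k$, and $r_k$ denotes the expected per-slot regret averaged over these periods.

**Theorem 3.** *Under the boundedness and slack assumptions, the following hold.*

a. *Let $0<\varepsilon\le1$ and $j=\lceil2\log_2(36/(\varepsilon\xi))\rceil$. Some online algorithm meets the cap in every period and, on every trace, has $r_k\le\varepsilon$ for all but at most $3j/\varepsilon$ values of $k$. With $\varepsilon=1/n$, it has $\sum_{k\le n}r_k=O(\log(2n/\xi))$.*

b. *Let $n=2^{d-2}$ with $d\ge8$. There is a random trace for one two-speed server in the model of [1], with $\xi=1$, on which every online algorithm that meets the cap has $r_k>\log_2n/(150n)$ for all $d\le k\le n-d$.*

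The proof is in Appendix C. For fixed $\xi$, the worst-case number of period lengths with regret above $\varepsilon$ is therefore $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$. On traces of $N=2^n$ slots, the minimax regret averaged over dyadic period lengths is $\Theta(\log\log N/\log N)$.

### C. The Exact Constant

Consider the continuous-time analogue of $\kappa=1$ and $\Omega=\mathbb R$. The unconstrained excess $a(t)$ is a measurable, mean-square continuous stationary process. The operator curtails $u(t)$, pays $\int_0^Ku^2$, and must achieve $\int_0^Ku=\int_0^Ka$. A policy observes $a$ only on the elapsed part of the current period. Here $G(K)=\mathbb E(K^{-1}\int_0^Ka)^2$ and $\Gamma=\mathbb Ea(0)^2-G(\infty)$.

Rescale the period to $[0,1]$ and define
$$B(t)=\sqrt{1-t}+t\,\operatorname{artanh}\sqrt{1-t},\qquad A(t)=\int_0^t\frac{a(x)\,dx}{\pi\sqrt{x(t-x)}}.$$
The *arcsine policy* forecasts the period's total by $M(t)$ and spreads the remaining curtailment evenly:
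$$M(t)=B(t)A(t)-\int_0^tB'(z)A(z)\,dz,\qquad u(t)=\frac{M(t)-\int_0^tu}{1-t}. \tag{4}$$

**Theorem 4.** *In this model, let $c_*=\frac12+\frac74\zeta(3)\approx2.604$.*

a. *For every process $a$, the arcsine policy meets the budget almost surely for almost every $K$, and*
$$\int_0^\infty r(K)\,\frac{dK}K=c_*\,\Gamma.$$

b. *For every $c<c_*$, there is a Gaussian process with $\Gamma>0$ on which this integral is at least $c\,\Gamma$ for every online policy.*

The proof is in Appendix D. Under the arcsine policy, a workload with a given $\Gamma$ can move regret between timescales but cannot change its total. The hardest workloads approach $1/f$ noise.

## VI. Related Work

**Energy budgeting and restricted benchmarks.** The lookahead analysis in [1] originates with Neely [2]. Braverman et al. [5], [6] obtain tight bounds against strategies whose spending is close to a pacing schedule. Stradi et al. [7] assume a spending plan, and Li et al. [8] limit the benchmark's variation between frames. Those guarantees hold for each horizon, against a restricted benchmark. Ours hold against P1 itself, on average over periods and for most period lengths. Unlike in [11], the algorithm knows the period length.

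**Online resource allocation.** Logarithmic and constant regret are known for independent inputs under suitable conditions [9], [10]. Balseiro, Lu and Mirrokni [3] obtain $\tilde O(\sqrt K)$ regret for mixing and seasonal inputs without curvature. Corollary 1 gives faster rates for dependent inputs under (1), and Theorem 1 needs no condition on dependence. Relearning prices at doubling times comes from [12], and spreading the remaining budget over the remaining time is the re-solving principle [13].

**Selective prediction.** The idea that a bounded sequence cannot fluctuate at every scale underlies the work of Drucker [14], Feige et al. [15], and Qiao and Valiant [16], [17]. Our telescoping over scales is theirs. In particular, Theorem 3a is a short combination of this device with the drift analysis of [2], and it loses a logarithm of the number of scales. Theorem 3b shows that this loss is unavoidable for calendar periods. The bound of Theorem 1a has no additive error, which is what allows summation over infinitely many scales. The transform in Appendix D is in the spirit of the Molchan–Golosov representation of fractional Brownian motion.

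## VII. Conclusion

An arbitrary workload can defeat online energy budgeting at any prescribed timescale, but under either set of assumptions above it cannot do so at many. With curvature, the worst-case total regret across timescales is $\Theta(\Gamma\log2\kappa)$.

The guarantees across timescales are averages and do not protect one particular month. The constant in (3) is not optimized. For discrete speeds with averaged starting times, we do not know whether the sum over all octaves can be bounded.

## Appendix A: Proofs of Theorem 1 and Corollary 1

For $V\ge0$ and $c\in\Omega$, define the potential
$$W_{V,c}(Q)=\sup_{\mu\in\Omega}\Big\{\mu\cdot Q-\frac V2\|\mu-c\|^2\Big\}.$$
Then $W_{V,c}(0)=0$ and $W_{0,c}=h$. We repeatedly use $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$. It gives
$$W_{\tilde V,\tilde c}(Q)\le W_{V,c}(Q)+V\|c-\tilde c\|^2\qquad\text{if }\tilde V\ge2V. \tag{5}$$

**Lemma 1.** *If a frame $J$ starts with deficit $Q$ and incurs cost $g_J$ and excess $x$, then*
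$$g_J+W_{V',c}(Q+x)\le W_{V,c}(Q)+\mathrm{OPT}(J)+(V-V')\|\lambda_J-c\|^2.$$

*Proof.* We first show that the left side is at most
$$W_{V,c}(Q)+\sup_{\mu\in\Omega}\Big\{D_J(\mu)+\frac{V-V'}2\|\mu-c\|^2\Big\}. \tag{6}$$

In line 8 we have $\beta|J|\le V$, so (1) gives
$$g_J+\mu\cdot x=D_J(\lambda)+x\cdot(\mu-\lambda)\le D_J(\mu)+\frac V2\|\mu-\lambda\|^2.$$
The price $\lambda$ attains the supremum in $W_{V,c}(Q)$, so strong concavity gives
$$\mu\cdot Q-\frac V2\|\mu-c\|^2\le W_{V,c}(Q)-\frac V2\|\mu-\lambda\|^2.$$
Add the two inequalities, add $\frac{V-V'}2\|\mu-c\|^2$ to both sides, and take suprema. This gives (6).

In line 9, the first-order condition says that $\lambda$ also attains the supremum in $W_{V',c}(Q+x)$. The left side then equals $D_J(\lambda)+\lambda\cdot Q-\frac{V'}2\|\lambda-c\|^2$, which is at most (6).

Finally, $V-V'\le\alpha|J|/2$, so
$$\frac{V-V'}2\|\mu-c\|^2\le\frac{\alpha|J|}2\|\mu-\lambda_J\|^2+(V-V')\|\lambda_J-c\|^2.$$
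Substitute this into (6) and apply (2). ∎

**Part a.** The potential starts at $0$ and ends at $h(Q)$, and $V$ at least doubles between stages. Let $c_i$ be the value of $c$ in stage $i$. Summing Lemma 1 and (5) gives
$$\mathrm{Reg}(I)\le\Delta(I)+\sum_{i<f}\frac{\alpha|S_i|}2\|c_i-c_{i+1}\|^2+\sum_{J\subseteq S_f}\frac{\alpha|J|}2\|\lambda_J-c_f\|^2. \tag{7}$$

Put $d(J)=\frac{\alpha|J|}2\|\lambda_J-\lambda_I\|^2$. Let $\mathcal P$ be the partition of $I$ into $S_0,\dots,S_{f-1}$ and the frames of $S_f$. By (2) and subadditivity,
$$\sum_{J\in\mathcal P}d(J)\le\sum_{J\in\mathcal P}\big(\mathrm{OPT}(J)-D_J(\lambda_I)\big)\le\Delta(I).$$

Suppose $f\ge1$. In the first sum of (7), the term $i=0$ vanishes because $c_0=c_1$. Each other term is at most $4d(S_{i-1})+2d(S_i)$. Since $|S_f|\le6|S_{f-1}|$, the second sum is at most $12d(S_{f-1})+2\sum_{J\subseteq S_f}d(J)$. No member of $\mathcal P$ receives a total coefficient above 14, which proves the claim.

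If $f=0$, then $K\le2$ and the frames are single slots. The same estimate gives coefficients of at most 6.

**Part b.** For $j\ge1$, a frame is shorter than $2^j$ only if $\tau<2\kappa2^j$. Such frames cover fewer than $4\kappa2^j$ slots before the final stage, and fewer than $2\kappa2^j$ slots in it.

Let $2^{k-1}<K\le2^k$. Extend $I$ to an interval $I'$ of length $2^k$ by appending pieces whose lengths are distinct powers of two. Let $\mathcal J$ consist of the frames and these pieces. Subadditivity gives
$$\Delta(I)\le\sum_{J\in\mathcal J}\mathrm{OPT}(J)-\mathrm{OPT}(I').$$
The members of $\mathcal J$ shorter than $2^j$ cover at most $\min\{2^k,8\kappa2^j\}$ slots. With $\gamma_j=G(2^{j-1})-G(2^j)\ge0$, stationarity yields
$$\mathbb E\Delta(I)\le\sum_{J\in\mathcal J}|J|\big(G(|J|)-G(2^k)\big)\le\sum_{j=1}^k\gamma_j\min\{2^k,8\kappa2^j\}.$$
By part a,
$$R_k\le30\sum_{j\le k}\gamma_j\min\{1,8\kappa2^{j-k}\}.$$
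Now sum over $k$. We have $\sum_j\gamma_j=\Gamma$, and $\sum_{i\ge0}\min\{1,x2^{-i}\}\le\log_2x+2$ for $x\ge1$. This gives (3).

**Part c.** Adding (1) to its copy with $\lambda$ and $\mu$ exchanged shows that $y_t$ decreases with slope between $\alpha$ and $\beta$. Hence every optimal price is at most $\Lambda/2$, and $y_I(\lambda_I)\le0$. So the offline optimum meets the cap. Also,
$$y_t(\lambda)\le\beta(\Lambda-\lambda)-\alpha\Lambda/2. \tag{8}$$

We show that $Q\le V(\Lambda-c)$ holds at all frame boundaries. It holds initially. It survives a change of stage, since $\tilde V(\Lambda-\tilde c)\ge V\Lambda$. For a frame, note that $(V-V')(\Lambda-c)\le\alpha\Lambda|J|/2$. There are three cases.

- In line 8, the invariant gives $c+Q/V\le\Lambda$, so $Q\le V(\lambda-c)$. By (8) and $\beta|J|\le V$, we get $Q+x\le V(\Lambda-c)-\alpha\Lambda|J|/2\le V'(\Lambda-c)$.
- In line 9 with $\lambda=\Lambda$, (8) gives $x\le-\alpha\Lambda/2$, with the same conclusion.
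- In line 9 with $\lambda<\Lambda$, the first-order condition gives $Q+x\le V'(\lambda-c)\le V'(\Lambda-c)$.

The last frame has $V'=0$, so the final deficit is at most zero. ∎

**Corollary 1.** Optimality of $\lambda^\circ$ gives $\mathbb Ey_J(\lambda^\circ)\cdot(\mu-\lambda^\circ)\le0$ on $\Omega$. Combining this with (1) and maximizing over $\mu$,
$$\mathrm{OPT}(J)\le D_J(\lambda^\circ)+\frac{\|y_J(\lambda^\circ)-\mathbb Ey_J(\lambda^\circ)\|^2}{2\alpha|J|}.$$
Since $\mathrm{OPT}(I)\ge D_I(\lambda^\circ)$, we get $\mathbb E\Delta(I)\le\sum_J\sigma^2(|J|)/(2\alpha|J|)$. By the count in part b, at most $12\kappa$ frames have any given length. Apply part a. ∎

## Appendix B: Proof of Theorem 2

Slot $t$ has a weight $w_t>0$ and a load $a_t\in\{1,2,3\}$. The decision is $u\in[0,6]$, with $g=w_tu^2$ and $y=w_t(a_t-u)$. On $\Omega=[0,12]$ we have $D_t(\lambda)=w_t(\lambda a_t-\lambda^2/4)$ and $y_t(6)\le0$. So (1) holds with $\kappa=\max w/\min w$.

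Let $\bar a$ be the $w$-weighted mean load in $I$. Then $\mathrm{OPT}(I)=\bar a^2\sum_Iw_t$. Since $h(Q)\ge2\bar aQ$, every algorithm has
$$\mathrm{Reg}(I)\ge\sum_{t\in I}w_t(u_t-\bar a)^2. \tag{9}$$

**Part a.** Let $L=\lfloor\kappa\rfloor$. The weights have period $L$ and a uniformly random phase. In each cycle, two consecutive slots have weight 1 and the others have weight $1/L$. The second slot of each such pair has an independent uniform load in $\{1,3\}$. All other loads are 2. Then $G(1)=\mathbb Ewa^2$ and $G(\infty)=4\,\mathbb Ew$, so $\Gamma=1/L$.

For $2\le K\le L$, the period contains a whole pair with probability $(K-1)/L$. Its total weight $w_I$ is then at most 3, and $\bar a=2\pm1/w_I$. The sign is unknown in the first slot of the pair, so that slot contributes at least $1/9$ to (9) in expectation. Hence
$$r(K)\ge\frac{K-1}{9LK}\ge\frac\Gamma{18}.$$
This covers $\lfloor\log_2\kappa\rfloor$ octaves.

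**Part b.** Independently for each $k\ge1$, cut time into blocks of length $2^k$ with a uniformly random offset. Each block is independently *active* with probability $v_k/4$ and has an independent uniform value in $\{1,3\}$. Almost surely, each slot lies in finitely many active blocks. Let $a_t$ be the value of the longest one, or 2 if there is none, and let $w_t=1$. The input is stationary, and $\Gamma\le\mathbb E(a_t-2)^2\le\frac14\sum_kv_k$.

Fix $2^{k-1}<K\le2^k$ and consider two independent events.

- An active block of length $2^k$ starts after exactly $\theta K$ slots of the period, for some $\theta\in[\frac14,\frac34]$. At least a quarter of the offsets qualify, so this has probability at least $v_k/16$.
- No longer active block meets the period. The period meets at most two blocks of each greater length, so this has probability at least $1/2$.

On both events, condition on everything except the value of the first block just described. That value moves $\bar a$ by $\pm(1-\theta)$ and is unknown during the first $\theta K$ slots. By (9), the expected regret is at least $\theta(1-\theta)^2K\ge3K/64$. Thus $r(K)\ge3v_k/2048\ge v_k/700$. ∎

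## Appendix C: Proof of Theorem 3

**Part a.** For $k<j$, always use a decision with $y\le-\xi$. For $k\ge j$, put
$$K=2^k,\qquad T=2^{k-j},\qquad V=\xi\sqrt{KT},\qquad\delta=\frac{4V}{\xi K}.$$
Then $V\ge1$ and $\delta\le\xi/2$. Run eBud with a tightened budget and no reset inside the period. That is, start from $q_0=0$, minimize $Vg+q_ty$, and set $q_{t+1}=[q_t+y_t+\delta]^+$.

If $q_t\ge2V/\xi$, comparison with the slack decision gives $y_t\le-\xi/2$, so the queue does not grow. Hence $q_t\le2V/\xi+2\le4V/\xi$ for all $t$. Therefore $\sum_ty_t\le q_K-\delta K\le0$, and the cap is met.

Summing $(q_{t+1}^2-q_t^2)/2\le q_t(y_t+\delta)+2$ gives $\sum_tq_t(y_t+\delta)+2K\ge0$. Let $(g_t^*,y_t^*)$ be offline optimal on each consecutive group of $T$ slots. The queue moves by at most 2 per slot, so $\sum q_ty_t^*\le T(T-1)$ on each group. By the decision rule,
$$V\sum_tg_t\le V\sum_tg_t^*+K(T-1)+\delta K\frac{4V}\xi+2K.$$
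It follows that $\sum_t(g_t-g_t^*)\le18\sqrt{KT}/\xi\le\varepsilon K/2$.

Let $G_k\in[0,1]$ be the expected per-slot offline cost on the calendar with period $2^k$. It is nonincreasing in $k$, and we have shown that
$$r_k\le G_{k-j}-G_k+\varepsilon/2\qquad(k\ge j).$$
The differences $G_{k-j}-G_k$ sum to at most $j$. So at most $j+2j/\varepsilon\le3j/\varepsilon$ values of $k$ have $r_k>\varepsilon$. Also, $\sum_{k\le n}r_k\le2j+(n+1)\varepsilon/2$.

**Part b.** One VM has arrival rate 1. The slow and fast speeds give service rates $6/5$ and $2$, and hence delay costs 5 and 1. They draw power 1 and 3, and the allowance is 2. So at most half of the slots of a period may be fast. At electricity price $2$, $3/2$ or $1$, running fast saves $0$, $1$ or $2$. We divide costs by 7 at the end to bring them into $[0,1]$.

Write slot numbers with $n$ bits, where bit 0 is the lowest. A slot is *special* if it has $d$ consecutive one-bits. Its *level* is the largest $i$ such that bits $i,\dots,i+d-1$ are all ones. Slots of level $i$ form aligned groups of length $2^i$. Each group independently gets saving 0 or 2 with equal probability. All other slots have saving 1.

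Fix $d\le k\le n-d$ and choose a period uniformly, which fixes bits $k,\dots,n-1$. For $0\le s\le d-2$, let $E_s$ be the event that bits $k,\dots,k+s-1$ are ones, bit $k+s$ is zero, and the higher bits contain no $d$ consecutive ones. These events are disjoint, and
$$\Pr(E_s)\ge2^{-s-1}(1-n2^{-d})=\tfrac34\,2^{-s-1}.$$

On $E_s$, the last $\ell=2^{k+s-d}$ slots of the period form one group. A special slot in the period either has $d$ consecutive ones among its low $k$ bits, or has ones in bits $k-1$ and $k-2$. Each case covers at most a quarter of the period.

The offline optimum therefore runs fast in exactly half of the slots, including all those with saving 2 and none with saving 0. The regret is the sum of three counts: unused fast slots, slow slots with saving 2, and fast slots with saving 0.

Suppose the algorithm has $b$ fast slots left when the last group begins. Its regret is at least $b$ if the group's saving is 0, and at least $\ell-b$ if it is 2. Its expected regret is thus at least $\ell/2$. Hence
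$$r_k\ge\frac17\sum_{s=0}^{d-2}\frac34\,2^{-s-1}\,2^{s-d-1}=\frac{3(d-1)}{448\,n}>\frac{\log_2n}{150\,n}.\qquad∎$$

## Appendix D: Proof of Theorem 4

**Step 1: regret is weighted forecast error.** Work on the rescaled period $[0,1]$, and let $X=\int_0^1a$. For any policy, put
$$e(t)=\int_0^t(u-X),\qquad M(t)=\int_0^tu+(1-t)u(t).$$
The quantity $M(t)$ is known at time $t$, and $M-X=e+(1-t)e'$. Therefore
$$\frac{(M-X)^2}{(1-t)^2}=(e')^2+\Big(\frac{e^2}{1-t}\Big)'. \tag{10}$$
A feasible policy of finite cost has $e(t)^2\le(1-t)\int_t^1(e')^2$, so the boundary term vanishes. Thus
$$r(K)=\int_0^1\frac{\mathbb E(M(t)-X)^2}{(1-t)^2}\,dt. \tag{11}$$

Conversely, let $u$ be defined from a forecast $M$ as in (4), and suppose the integral in (11) is finite. By (10), almost surely $e'\in L^2$ and $e(t)\to0$ as $t\to1$. So the policy is feasible and (11) holds.

**Step 2: an isometry.** Let $\phi\in L^{3/2}(0,2)$, extended by zero, and let $\hat\phi$ be its Fourier transform. Define
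$$\mathcal A\phi(z)=\int_z^2\phi(x)\sqrt{\frac x{x-z}}\,dx.$$
We claim that if $\int\phi=0$, then
$$\mathcal E(\phi):=\int_0^\infty|\hat\phi(\omega)|^2\frac{d\omega}\omega=\int_0^2\mathcal A\phi(z)^2\,\frac{dz}z. \tag{12}$$
We show that both sides equal $-\iint\ln|x-x'|\,\phi(x)\phi(x')\,dx\,dx'$.

For the left side, use
$$\int_0^\infty e^{-\eta\omega}(\cos\omega s-1)\frac{d\omega}\omega=\ln\eta-\tfrac12\ln(\eta^2+s^2).$$
Put $s=x-x'$ and integrate against $\phi(x)\phi(x')$. Constant terms drop out, and we let $\eta\downarrow0$.

For the right side, restrict to $z>\eta$ and expand the square. For $x,x'>\eta$, the substitution $z\mapsto1/z$ evaluates the resulting kernel:
$$\int_\eta^{\min(x,x')}\frac{\sqrt{xx'}\,dz}{z\sqrt{(x-z)(x'-z)}}=\ln\frac{4xx'}\eta-\ln|x-x'|+2\ln\frac{\sqrt{1-\eta/x}+\sqrt{1-\eta/x'}}2.$$
By Hölder's inequality, $\int_\eta^2\phi=-\int_0^\eta\phi=O(\eta^{1/3})$. So the contribution of the first term tends to zero. The last term is bounded in absolute value by $|\ln(1-\eta/x)|+|\ln(1-\eta/x')|$, whose $L^3$ norm on $(\eta,2)^2$ tends to zero. This proves (12).

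**Step 3: part a.** Let $\psi_t(x)=1/(\pi\sqrt{x(t-x)})$ on $(0,t)$. Direct integration gives $\mathcal A\psi_t=\mathbf 1_{(0,t)}$, and $\mathcal A\mathbf 1_{[0,1]}=B$ on $(0,1)$. The forecast (4) is $\int m_t\,a$, where
$$m_t=B(t)\psi_t-\int_0^tB'(z)\psi_z\,dz.$$
This kernel lies in $L^{3/2}$, because $\|\psi_z\|_{3/2}=O(z^{-1/3})$ and $B'(z)=O(\ln(1/z))$ near zero. Its integral is $B(0)=1$, and $\mathcal Am_t=B\,\mathbf 1_{(0,t)}$. By (12), $\phi_t=\mathbf 1_{[0,1]}-m_t$ satisfies
$$\mathcal E(\phi_t)=v(t):=\int_t^1B(z)^2\,\frac{dz}z.$$

In unscaled time, write $\mathbb Ea(0)a(s)=\int_{[0,\infty)}\cos(\omega s)\,d\nu(\omega)$. Then $G(\infty)=\nu(\{0\})$, so $\Gamma=\nu((0,\infty))$. For period $K$, the mean squared forecast error is $\int|\hat\phi_t(K\omega)|^2\,d\nu(\omega)$. Since $\hat\phi_t(0)=0$, its integral against $dK/K$ is $\Gamma v(t)$. By (11) and Tonelli's theorem,
$$\int_0^\infty r(K)\frac{dK}K=\Gamma\int_0^1\frac{v(t)}{(1-t)^2}\,dt=\Gamma\int_0^1\frac{B(z)^2}{1-z}\,dz.$$

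With $x=\sqrt{1-z}$, the last integral is
$$1+4\int_0^1(1-x^2)\operatorname{artanh}x\,dx+2\int_0^1\frac{(1-x^2)^2}x\operatorname{artanh}^2x\,dx.$$
The first integral here is $\frac23\ln2-\frac16$. For $p=-1,1,3$, the integrals $\int_0^1x^p\operatorname{artanh}^2x\,dx$ are $\frac78\zeta(3)$, $\ln2$ and $\frac23\ln2+\frac1{12}$. The logarithms cancel, leaving $c_*$. Since this is finite, Step 1 gives feasibility for almost every $K$.

**Step 4: part b.** For $N\ge2$, let $a_N$ be the centered Gaussian process with covariance $\int_{1/N}^Ne^{-x|s|}\,dx/x$ at lag $s$. It has $\Gamma=2\ln N$ and one-sided spectral density
$$S_N(\omega)=\frac2\pi\int_{1/N}^N\frac{dx}{x^2+\omega^2},$$
which increases to $1/\omega$ as $N\to\infty$. Let $v_N(t)$ be the least mean squared error in forecasting $\int_0^1a_N$ from $a_N$ on $[0,t]$. We claim that $\liminf_Nv_N(t)\ge v(t)$ for $0<t<1$.

Assume the lower limit is finite, and pass to a subsequence attaining it. Optimal Gaussian forecasts are linear. So there are signed measures $\phi_N$, each equal to Lebesgue measure on $[0,1]$ minus finitely many atoms in $[0,t]$, with
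$$\int_0^\infty|\hat\phi_N|^2S_N\le v_N(t)+1/N.$$

Convolve $\phi_N$ with the uniform density on $[0,\eta]$, where $\eta<1-t$. This does not increase $|\hat\phi_N|$. The squared modulus of that density's transform is at most $C_\eta S_2\le C_\eta S_N$, so the convolutions are bounded in $L^2(0,2)$.

Take a weak limit $\phi$ along a further subsequence. The transforms converge pointwise, so Fatou's lemma gives $\mathcal E(\phi)\le\liminf_Nv_N(t)$. Finite energy and continuity of $\hat\phi$ force $\int\phi=0$. Beyond $t+\eta$ we have $\phi\ge\mathbf 1_{[0,1]}$, so $\mathcal A\phi\ge B$ on $(t+\eta,1)$. By (12), $\mathcal E(\phi)\ge v(t+\eta)$. Letting $\eta\downarrow0$ proves the claim.

By Fatou's lemma, we can now fix $N$ with
$$c_N:=\int_0^1\frac{v_N(t)}{(1-t)^2}\,dt>c.$$
Take the input $a_L$ with $L>N$. For $N/L\le K\le L/N$, the rescaled process is distributed as $a_N$ plus an independent Gaussian process. Revealing the latter can only help a forecaster, so (11) gives $r(K)\ge c_N$. Hence
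$$\frac1\Gamma\int_0^\infty r(K)\,\frac{dK}K\ge c_N\,\frac{\ln(L/N)}{\ln L},$$
which exceeds $c$ for large $L$. ∎
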